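# The Ground State of a Random Restricted Boltzmann Machine Is Orthogonal to Its Marginal Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-assisted training of restricted Boltzmann machines (RBMs) uses the ground state of the joint distribution as a substitute for the most probable visible configuration. We determine how the two are related in a large RBM with independent Gaussian weights. At every fixed temperature and every ratio of layer sizes, they are asymptotically orthogonal. The ground state is also asymptotically orthogonal to a sample from the model. Moreover, every state of nearly minimal energy has a visible part that is exponentially less probable than the marginal mode. The orthogonality statements are chaos theorems for the exact ground state of the bipartite Sherrington–Kirkpatrick model. Their proof needs no Parisi formula, no ultrametricity and no perturbation of the Hamiltonian.

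---

The log-likelihood gradient of an RBM contains an intractable average over the model. Manukian, Pei, Bearden and Di Ventra [1] proposed to replace this average, on some of the updates, by its value at the ground state. The method performs well in their experiments, and has been extended to deep Boltzmann machines [2] and quantum state tomography [3].

The purpose of the update is to lower the highest peak of the visible marginal, whereas an optimizer returns the highest peak of the joint distribution. The argument of Ref. [1] therefore rests on *modal correspondence*, the claim that these peaks usually have the same visible part. It is proved there for unfrustrated weights, and for large enough multiples of a fixed generic weight matrix. For Gaussian weights, an approximate calculation supports it in small machines. The behavior of large frustrated machines was left open.

We show that in large Gaussian machines the two modes agree on only half of the visible units, as two independent random vectors would.

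Summing out the hidden layer puts that layer at positive temperature, so this is a question of *temperature chaos* [4]. Rigorous work on chaos for Ising spins includes the coupled Ghirlanda–Guerra identities of Chen and Panchenko [5], their use by Chen [6], and Panchenko's theorem for generic even mixtures [7]. Aronow and Lopatto [8] recently settled the Sherrington–Kirkpatrick (SK) model. These results compare Gibbs measures at positive temperatures, in models with one species of spins and a convex covariance. Chaos is not automatic: it fails at low temperature in pure spherical models [9].

An RBM has two species and a non-convex covariance, and its limiting free energy was found only in 2026 [10, 11]. In addition, both modes are exact optimizers. We know of no earlier temperature chaos theorem for the bipartite model, or for the exact ground state of a mean-field Ising spin glass.

Section I defines the model and Section II describes the method. Section III states the results, and Section IV discusses their scope. The proofs are in the appendices.

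## I. RANDOM RBMS AND THEIR MODES

As in the appendix of Ref. [1], we take an unbiased RBM with $v\in\{\pm1\}^n$, $h\in\{\pm1\}^m$ and

$$p(v,h)\propto e^{-E(v,h)},\qquad E(v,h)=-v^TWh,\qquad W=\frac{\beta}{\sqrt n}\,G .$$

Here $G$ has independent standard normal entries, $\beta\in(0,\infty)$ is fixed, and $m/n\to\alpha\in(0,\infty)$. With this scaling the input to a unit has order one.

For vectors on the same layer, $\langle a,a'\rangle$ is the *average* of the products of their entries, and $\|a\|^2=\langle a,a\rangle$. A dot and $|\cdot|$ denote the Euclidean or Frobenius product and norm. A visible vector $a$ and a hidden vector $b$ produce the fields

$$\theta(a)=G^Ta/\sqrt n,\qquad \theta(b)=Gb/\sqrt m$$

on the opposite layer. We write $\theta^G$ when the matrix must be specified.

Let $(v^*,h^*)$ be the ground state and $v^+$ the mode of $p(v)=\sum_hp(v,h)$. Then

$$v^*=\arg\max_v\sum_j|\theta_j(v)|,\qquad v^+=\arg\max_v\sum_j\log\cosh\big(\beta\theta_j(v)\big).$$

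Both are almost surely unique up to a global sign. Let $(v^s,h^s)$ be a sample from $p$.

## II. SEPARATING THE TWO MODES

### A. Units with Extreme Fields

In a ground state, a hidden unit in a large field $x$ equals $1$. At positive temperature its mean falls short of $1$ by order $e^{-2\beta x}$.

Consider the hidden units on which $v^*$ produces a field of about $x$ or more. We show that every nearly optimal state positively correlated with $v^*$ also produces a large field on these units, apart from a fraction $e^{-cx^2}$. This error is much smaller than the thermal shortfall, so these units can tell the two kinds of state apart.

### B. A Direction Invisible to the Ground State

From these units we build a rank-one change of the weights. It barely affects any competitor of the ground state, but it favors every thermal state correlated with $v^*$. The ground state does not notice a move in this direction, so the weights cannot be finely tuned along it. We deduce that the overlap between $v^*$ and the thermal state survives when the latter is recomputed after adding noise of variance $K/n$ to $G$, for any fixed $K$.

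### C. The Noise-Stable Remainder

The part of each state that survives such noise has rank one. Resampling a single unit shows that the two stable parts must be orthogonal or parallel, and the direction above rules out the second option.

The overall division, into an integration-by-parts identity followed by a contraction for the remaining overlap, follows Refs. [5, 6]. Large fields are used to distinguish overlap levels in Ref. [8], by way of the Parisi solution. The use of Gaussian noise, Hermite expansions and convexity to study ground states comes from Refs. [12–14].

## III. RESULTS

**Theorem 1 (Orthogonality).** *For every $\alpha,\beta\in(0,\infty)$,*

$$\langle v^*,v^+\rangle\to0\qquad\text{and}\qquad\langle v^*,v^s\rangle\to0\qquad\text{in probability.}$$

In particular, $\Pr(v^+=\pm v^*)\to0$. The definition of correspondence in Ref. [1] asks for this probability to be at least $1/2$.

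The theorem also describes the model term of a mode update, $W\mapsto W-\lambda v^*h^{*T}$. This term changes $E(v,h)$ by $\lambda nm\langle v^*,v\rangle\langle h^*,h\rangle$. It therefore raises the energy of the ground state by $\lambda nm$, and changes the energy of $(v^+,h)$, for any $h$, by only $o(\lambda nm)$. The same holds for a typical sample.

Practical solvers return approximate ground states. None of these is even an approximate mode of the marginal.

**Theorem 2 (Approximate Ground States).** *For every $\alpha,\beta\in(0,\infty)$ there are $c,\delta>0$ such that, with probability tending to one, every $(v,h)$ with $E(v,h)\le E(v^*,h^*)+\delta n$ satisfies*

$$p(v)\le e^{-cn}\,p(v^+).$$

## IV. CONCLUSIONS

In a large random RBM, the ground state locates neither the marginal mode nor the typical samples. The benefits of mode training at scale must therefore be explained by structure that the data put into the weights, or by a mechanism other than modal correspondence. Our results do not address trained weights, and they are consistent with the two exact cases of Ref. [1].

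Two questions remain open. We do not determine what happens when $\beta$ tends to zero or infinity at a prescribed rate, and in particular how fast it must grow for the modes to merge. We also do not know whether orthogonality extends to all the states of Theorem 2.

## Appendix A: Extreme Fields of Low-Energy States

We write "w.h.p." for "with probability tending to one." We use Gaussian concentration, the Sudakov–Fernique inequality, Sudakov minoration, and the bound $\Pr(\|G\|_{\rm op}>C_0\sqrt n)\le e^{-n}$ [15].

We also use Talagrand's comparison theorem [15, Ch. 8]. If $Y$ is a centered Gaussian process and $X_t-X_{t'}$ has subgaussian norm at most $\|Y_t-Y_{t'}\|_{L^2}$, then $\mathbf E\sup_t|X_t-X_{t_0}|\le C\,\mathbf E\sup_tY_t$.

### 1. Landscapes

A *state* is a pair $\tau=(v_\tau,h_\tau)\in\{\pm1\}^n\times[-1,1]^m$, and we put $z_\tau=v_\tau h_\tau^T/\sqrt{nm}$. We consider three *rules* that produce a state from $G$, with outputs

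$$(v^*,h^*),\qquad\big(v^+,\tanh(\beta\theta(v^+))\big),\qquad(v^s,h^s).$$

The last two rules are called *thermal*.

Each output has $\|h\|\ge c_0$ w.h.p., for a constant $c_0>0$. For the second rule, compare $v^+$ with a fixed vector and use $\log\cosh u\le u\tanh u$. This gives $cm\le\beta\,\theta(v^+)\cdot h\le Cm\|h\|$.

A *landscape* is a function

$$H_G(\tau)=\sqrt m\,G\cdot z_\tau+U(\tau)$$

on a compact set of states with $\|h\|\ge c_0$, where $U$ is continuous and independent of $G$. W.h.p. each output maximizes a landscape:

- For the ground state, take binary states and $U=0$.
- For the marginal mode, let $\beta U$ be the sum of the entropies of binary spins with means $h_j$.
- For the sample, take binary states and let the $\beta U(\tau)$ be independent standard Gumbel variables (the Gumbel-max trick).

All estimates below hold uniformly in $U$.

We work with pairs $\omega=(\sigma,\tau)$, where $\sigma$ is in the first landscape and $\tau$ is in any one of the three. Let $H_G(\omega)$ be the sum of their values, and set

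$$\operatorname{def}_G(\omega)=\max H_G-H_G(\omega),\qquad S(G,D)=\{\omega:\operatorname{def}_G(\omega)\le D\}.$$

The *width* of a set of vectors is $w(T)=\mathbf E\sup_{u\in T}g\cdot u/\sqrt n$, where $g$ is standard Gaussian.

**Lemma A.1.** *W.h.p., for all $D\ge n^{2/3}$,*

$$w(S(G,D))\le C\sqrt D. \tag{A1}$$

*Proof.* The bound is trivial for $D\ge n$. It suffices to treat one landscape and integers $D\le n$.

Let $\Phi(G)=\max H_G$, let $s=\sqrt{D/n}$, and let $\Gamma$ be an independent copy of $G$. Then

$$\mathbf E_\Gamma\Phi(G+s\Gamma)\ge\Phi(G)-D+s\sqrt m\;\mathbf E_\Gamma\sup_{\tau\in S(G,D)}\Gamma\cdot z_\tau .$$

Also $\mathbf E\Phi(G+s\Gamma)=\mathbf E\Phi(\sqrt{1+s^2}\,G)\le\mathbf E\Phi(G)+Cs^2n$. Both $\Phi(G)$ and $\mathbf E_\Gamma\Phi(G+s\Gamma)$ are $\sqrt m$-Lipschitz. W.h.p. they are therefore within $n^{2/3}$ of their means for all these $D$. Hence $\mathbf E_\Gamma\sup\Gamma\cdot z_\tau\le C\sqrt D$.

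For two states with $R=\langle v,v'\rangle\ge0$,

$$|z_\tau-z_{\tau'}|^2=R\|h-h'\|^2+(1-R)(\|h\|^2+\|h'\|^2)\ge\max\big(\tfrac12\|h-h'\|^2,\ c_0^2\|v-v'\|^2\big).$$

If $R<0$, replace $\tau'$ by $-\tau'$. Thus the process $|g\cdot\tau|/\sqrt n$ has subgaussian increments of size $C|z_\tau-z_{\tau'}|$, and Talagrand's theorem gives (A1). ∎

### 2. Gaussian Tails

**Definition A.1 (Simple Vectors).** The vectors $v_\sigma,h_\sigma,v_\tau,h_\tau$ are *simple*. A further simple vector is obtained by applying, at each unit of one layer, a fixed bounded Lipschitz function to

- the entries at that unit of earlier simple vectors on this layer,
- the fields at that unit of earlier simple vectors on the other layer, and
- the norms of earlier simple vectors.

The functions and the number of steps do not depend on $n$.

Let $G^I$ be $G$ with a set $I$ of columns, or of rows, replaced by zero. Suppose $\|G\|_{\rm op}\le C_0\sqrt n$. Induction on the construction shows that a simple vector $a(G,\omega)$ has bounded entries, is $C$-Lipschitz in $\omega$, and satisfies

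$$\|a(G,\omega)-a(G^I,\omega)\|\le C\sqrt{|I|/n}. \tag{A2}$$

Although a simple vector depends on $G$, its fields have the same tail exponent as those of a fixed vector.

**Lemma A.2.** *Let $a$ be simple and $\eta>0$. For every sufficiently large $x$ there is $\delta>0$ such that w.h.p., for all $\omega\in S(G,\delta n)$:*

1. *at most a fraction $e^{-x^2/2}$ of the entries of $\theta(a)$ exceed $(\|a\|+\eta)x$;*
2. *at least a fraction $e^{-x^2/2}$ of them are at least $(\|a\|-\eta)x$.*

*Proof.* We take $a$ visible. For hidden $a$, exchange rows and columns. By scaling we may assume $\|a\|\le1$ and $\eta<1$. Put

$$p_x=e^{-x^2/2},\qquad l=\lceil p_xm\rceil,\qquad D_0=lx^{3/2},$$

and choose $\delta$ with $\delta n\le D_0$. Constants $C$ do not depend on $x$, and $o_x(1)$ tends to zero as $x\to\infty$.

*Step 1: deleting columns.* Let $I$ be a set of $l$ columns. Let $T$ be a set of visible vectors of bounded norm that is determined by $G^I$. For $\Lambda>1$, consider the inequality

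$$\sum_{j\in I}|\theta_j(u)|\le\sqrt l\,w(T)+\Lambda l\,(x\|u\|+1)\qquad\text{for all }u\in T. \tag{A3}$$

Fix the $l$ signs and an integer $k$, and apply Gaussian concentration to the supremum over $\{u\in T:\|u\|\le k/x\}$. This shows that (A3) fails with probability at most $Cx\,2^lp_x^{\Lambda^2l}$.

Write $T_D=S(G^I,D)$. We require (A3) for every $I$ and every integer $D\le n^2$, for four sets $T$. These are the images of $T_D$ under $v_\sigma$, $v_\tau$ and $a(G^I,\cdot)$, and the difference set of the last image. Since $\binom ml\le(e/p_x)^l$, the total failure probability is at most $p_x^{(\Lambda^2-1-o_x(1))l}$.

Call $G$ *regular* if $\|G\|_{\rm op}\le C_0\sqrt n$ and all these inequalities hold with $\Lambda=2$. Regularity fails with probability at most $p_x^{2l}$.

We claim that if $G$ is regular, and either $G$ or $G^I$ satisfies (A1) for $D\ge D_0$, then

$$S(G,D)\subset T_{2D}\quad\text{and}\quad T_D\subset S(G,2D)\qquad(D\ge D_0). \tag{A4}$$

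In particular, both matrices then satisfy (A1) for $D\ge D_0$, with a larger constant.

Let $M(D)=\max_{T_D}|H_G-H_{G^I}|$. By (A3),

$$M(D)\le C\sqrt l\,w(T_{\lceil D\rceil})+Clx\qquad(D\le n^2).$$

For larger $D$ we use $M(D)\le Cn$. If $G^I$ satisfies (A1), it follows that $M(D)\le D/8$ for all $D\ge D_0$.

Suppose instead that $G$ satisfies (A1). Let $\omega^*$ maximize $H_G$, and put $D_1=\max(D_0,\operatorname{def}_{G^I}\omega^*)$. For $D\ge D_1$ we have $T_D\subset S(G,D+2M(D))$. For integer $D$ this gives

$$M(D)\le C\sqrt{l\,(D+2M(D))}+Clx,$$

so $M(D)\le D/8$ for all $D\ge D_1$ when $x$ is large. Then $\operatorname{def}_{G^I}\omega^*\le2M(D_1)\le D_1/4$, which forces $D_1=D_0$.

In both cases $|H_G-H_{G^I}|\le\frac18\max(D_0,\operatorname{def}_{G^I})$ pointwise. Hence

$$|\operatorname{def}_G-\operatorname{def}_{G^I}|\le\tfrac14\max(D_0,\operatorname{def}_{G^I}),$$

which proves (A4).

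*Step 2: the upper bound.* Let $G$ be regular and satisfy (A1) for $D\ge D_0$. Let $\omega,\omega'\in S(G,4D_0)\subset T_{8D_0}$. By Sudakov–Fernique, the image of $T_{\lceil 8D_0\rceil}$ under $a(G^I,\cdot)$ has width at most $C\sqrt{D_0}$. By (A2), replacing $a(G^I,\cdot)$ with $a(G,\cdot)$ changes the left side of (A3) by at most $Cl$. Thus, for every $I$,

$$\sum_{j\in I}|\theta_j(u)|\le\Lambda lx\|u\|+Clx^{3/4},\qquad u=a(G,\omega)\ \text{ or }\ u=a(G,\omega)-a(G,\omega'). \tag{A5}$$

This holds with $\Lambda=2$. W.h.p. it also holds with $\Lambda=1+\eta/2$, which gives part 1.

*Step 3: the lower bound.* Let $\mathcal B$ be the event that $G$ is regular, satisfies (A1), and has some $\omega\in S(G,D_0)$ violating part 2. On $\mathcal B$, choose such an $\omega$ and freeze $a=a(G,\omega)$.

Pick $I$ uniformly among the sets of size $l$, and resample these columns to obtain $G'$. The matrix $G'$ is standard Gaussian and independent of $I$. Given $G$ and $I$, the event

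$$\theta^{G'}_j(a)\ge(\|a\|-\eta/2)x\qquad\text{for all }j\in I \tag{A6}$$

has probability at least $p_x^{(1-\eta/2)l}$.

Suppose that $\mathcal B$ and (A6) hold and that $G'$ is regular. Since $G'^I=G^I$, two uses of (A4) show that $G'$ satisfies (A1) for $D\ge D_0$, and that $\omega\in S(G',4D_0)$.

Let $\eta'=\eta^2/48$. By Sudakov minoration, the set $a(G',S(G',4D_0))$ contains an $\eta'$-net, determined by $G'$, of size at most $e^{CD_0}=p_x^{-o_x(1)l}$. Let $\hat a$ be the net point closest to $a(G',\omega)$.

By (A2) and (A5), any $l$ entries of $|\theta^{G'}(a-\hat a)|$ sum to at most $3\eta'lx$. So at most $\eta l/4$ entries exceed $\eta x/4$. It follows that the set

$$\{j:\theta_j^{G'}(\hat a)\ge(\|a\|-3\eta/4)x\}$$

has at most $3l$ elements, and contains all but $\eta l/4$ elements of $I$.

Given $G'$, the set $I$ is therefore specified by a net point $\hat a$, a subset of the $3l$ largest entries of $\theta^{G'}(\hat a)$, and at most $\eta l/4$ further indices. There are at most $p_x^{-(\eta/4+o_x(1))l}$ such choices. Since $I$ is uniform among at least $(m/l)^l$ sets,

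$$\Pr(\mathcal B)\,p_x^{(1-\eta/2)l}\le p_x^{(1-\eta/3)l}+p_x^{2l}.$$

Hence $\Pr(\mathcal B)\to0$. ∎

### 3. Selecting the Extreme Units

Fix $r\in(0,1]$ and put $\gamma=r^2/32$. For a simple $a$ with $\|a\|\le1$, define

$$u_j=\min\big\{1,\big(\theta_j(a)-(\|a\|-\gamma)x+1\big)_+\big\},\qquad A_x(a)_j=\frac{u_j^2}{\max(\|u\|^2,\,e^{-x^2/2})}.$$

The vector $A_x(a)$ is simple, has entries in $[0,e^{x^2/2}]$, and has average at most $1$. We regard it as the density of a measure on the units of its layer.

**Lemma A.3.** *Let $a'$ be simple, on the same layer as $a$, with $\|a'\|\le1$. For every sufficiently large $x$ there is $\delta>0$ such that w.h.p. the following holds on $S(G,\delta n)$. The vector $A_x(a)$ has average $1$. If $\langle a,a'\rangle\ge r$, it gives mass at most $e^{-\gamma x^2}$ to $\{j:\theta_j(a')<rx/2\}$.*

*Proof.* The first claim is part 2 of Lemma A.2.

For the second, let $a''=a-ra'/2$. Then $\|a''\|^2\le\|a\|^2-3r^2/4$, so $\|a''\|\le\|a\|-12\gamma$. If $u_j>0$ and $\theta_j(a')<rx/2$, then

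$$\theta_j(a'')>(\|a\|-9\gamma)x-1\ge(\|a''\|+\gamma)(1+\gamma)x .$$

By part 1 of Lemma A.2, these units have mass at most $e^{x^2/2-(1+\gamma)^2x^2/2}\le e^{-\gamma x^2}$. ∎

### 4. Proof of Theorem 2

Let $\sigma=(v,h)$ be as in the theorem. Take $\omega=(\sigma,\sigma)$ and $\tilde h=\tanh(\beta\theta(v))$.

For a large fixed $x$, Lemma A.2 gives a fraction $e^{-x^2/2}$ of units with $\theta_j(v)\ge x/2$. Since $\|\theta(v)\|\le C$, at least half of the units have $|\theta_j(v)|\le x/4$. The empirical variance of $|\tilde h_j|$ is therefore bounded below. Consequently $\|\tilde h\|\ge c_1$ and $\langle h,\tilde h\rangle\le(1-c_1)\|\tilde h\|$ for a constant $c_1>0$.

The simple vector $b=\frac12\big(h-\tilde h/\max(\|\tilde h\|,c_1)\big)$ then satisfies $\langle b,h\rangle\ge r$ and $\langle b,-\tilde h\rangle\ge r$ for a constant $r>0$. By Lemma A.3, at least $2c_2n$ visible units have both $\theta_i(h)\ge1$ and $\theta_i(\tilde h)\le-1$, where $c_2>0$.

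If $\delta$ is small, at least $c_2n$ of these have $v_i=1$. Otherwise, flipping the rest would take the energy below its minimum. Flip the ones with $v_i=1$ to obtain $v'$. By convexity of $\log\cosh$,

$$\log p(v')-\log p(v)\ge\beta\,\tilde h\cdot\theta(v'-v)\ge2\beta\sqrt{m/n}\;c_2n .$$

Since $p(v^+)\ge p(v')$, the theorem follows. ∎

## Appendix B: Stability of the Overlap

Let $G',G''$ be independent copies of $G$, let $t_0=n^{-2/3}$, and define

$$G^\circ=\sqrt{1-t_0}\,G+\sqrt{t_0}\,G',\qquad G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,G''.$$

Call a matrix $\tilde G$ *nearby* if $\|\tilde G-G^\circ\|_{\rm op}\le2n^{1/4}$. For $0\le t\le t_0$, the matrix $G_t$ is nearby w.h.p.

Fix one of the two thermal rules. Let $\mathcal K$ be the convex hull of the matrices $z_\tau$.

### 1. The Separating Direction

**Proposition B.1.** *Fix $q\in(0,1)$. There are constants $\epsilon,\kappa\in(0,1)$, with $\epsilon/\kappa^2$ as small as desired, and matrices $\xi_\sigma$ determined by $G^\circ$ and a binary state $\sigma$, as follows. The norms $|\xi_\sigma|$ are bounded uniformly in $n$, and $|\xi_\sigma\cdot z|\le2$ on $\mathcal K$. Write $R=\langle v_\sigma,v_\tau\rangle$.*

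*(a) The following holds for $G^\circ$ in a set $\mathcal G$ whose probability tends to one. If $\sigma$ and $\tau$ are ground states of nearby matrices, then $|\xi_\sigma\cdot z_\tau|\le\epsilon$. If they are ground states of the same nearby $\tilde G$, and $\max_j|\theta_j^{\tilde G}(v_\sigma)-\theta_j^{G^\circ}(v_\sigma)|\le2$, then*

$$|\xi_\sigma\cdot z_\tau|\le2\epsilon(1-|R|). \tag{B1}$$

*(b) Let $\sigma$ be the ground state of $G$, and let $\tau$ be the thermal output at $G_t$, where $0\le t\le t_0$. Then w.h.p.*

$$\xi_\sigma\cdot z_\tau\ge\kappa\,\mathbf 1\{|R|\ge q\}-\epsilon,\qquad\text{and}\qquad|\xi_\sigma\cdot z_\tau|\le\epsilon\ \text{ if }|R|\le q/4 .$$

*Proof.* All simple vectors are computed from $G^\circ$. In both parts, $(\sigma,\tau)\in S(G^\circ,Cn^{3/4})$, so Appendix A applies. The fields of a nearby matrix differ from those of $G^\circ$ by more than $1$ at only $O(\sqrt n)$ units. Write $a[\tau]$ for $\langle a,v_\tau\rangle$ or $\langle a,h_\tau\rangle$, according to the layer of $a$.

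*Step 1: amplification.* Let $a$ be a simple vector built from $\sigma$ alone, and let $r,\epsilon'>0$. We claim that there is a nonnegative simple vector $A$ on the other layer, built from $\sigma$ alone and of average at most $1$, such that

$$\pm a[\tau]\ge r\quad\Longrightarrow\quad\pm A[\tau]\ge1-\epsilon' . \tag{B2}$$

Rescale $a$ to have norm at most $1$, and take $A=A_x(a)$ with $x$ large. By Lemma A.3, nearly all the mass of $A$ lies on units where the field of $\tau$ is large and has the required sign. It remains to check that the entries of $\tau$ follow their fields.

In a ground state, each entry has the sign of its field. For the marginal mode this holds on the visible layer, and the hidden entries are $\tanh(\beta\theta_j)$. For a sample, condition on the matrices and on the opposite layer. The spins are then independent, with means $\tanh(\beta\theta_j)$ or $\tanh(\beta\sqrt{m/n}\,\theta_i)$, and replacing them by their means changes $A[\tau]$ by $o(1)$ w.h.p. This proves (B2).

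*Step 2: the hidden factor.* Use Lemma A.3 with $r=q/4$, and write $A_x=A_x(v_\sigma)$. For a large $x$, put

$$\epsilon=e^{-\gamma x^2/2},\qquad\kappa=\tfrac18e^{-4\beta x}.$$

Then $\epsilon/\kappa^2\to0$ as $x\to\infty$. By (B2), choose $y>x$ so that $R\ge q/4$ implies $A_y[\tau]\ge1-2\kappa$. Set

$$b=A_y-A_x .$$

All our estimates apply equally to $-\tau$, so assume from now on that $R\ge0$.

Let $\tau$ be thermal, with $R\ge q/4$. Apply Lemma A.2 with $\eta=1/4$ at level $3x/2$. It shows that $A_x$ gives mass at most $1/4$ to $\{j:\theta^{G_t}_j(v_\tau)>2x\}$. Since $1-\tanh(2\beta x)\ge e^{-4\beta x}$, we get $A_x[\tau]\le1-4\kappa$. Hence

$$b[\tau]\ge2\kappa . \tag{B3}$$

Let $\tau$ instead be a ground state, with $R\ge q/4$. Lemma A.3 gives

$$|b[\tau]|\le\max(1-A_x[\tau],\,1-A_y[\tau])\le3e^{-\gamma x^2}\le\epsilon/100 . \tag{B4}$$

*Step 3: ground states close to $\sigma$.* Let $\Delta=v_\sigma-v_\tau$ and $d=\|\Delta\|$, so that $d^2=2(1-R)$. Under the hypotheses of (B1), we show that

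$$|b[\tau]|\le\epsilon d^2\qquad\text{if }R\ge q/4. \tag{B5}$$

By (B4) we may assume $d<1/10$. Let $k$ count the units in the support of $A_x$ at which $h_\tau$ equals $-1$. Each of them has $\theta^{\tilde G}_j(\Delta)\ge0.9x$, so $k=0$ if $d=0$. We claim that $k\le e^{-x^2}d^2m$.

Suppose $d^2\ge e^{-2x^2}$. Lemma A.2 for $\Delta$, with $\eta=1/10$ at level $3x$, gives $k\le e^{-9x^2/2}m+O(\sqrt n)$. This suffices.

Suppose $0<d^2<e^{-2x^2}$ and the claim fails. Choose a set $I$ of $l=\lceil e^{-x^2}d^2m\rceil$ of these units. Replacing $\tilde G$ by $G^\circ$ changes $\sum_{j\in I}\theta_j(\Delta)$ by at most $2n^{1/4}d\sqrt l=o(l)$. Hence $\sum_{j\in I}\theta_j^{G^\circ}(\Delta)\ge l$.

For fixed $(\Delta,I)$, this has probability at most

$$e^{-l/(2d^2)}\le\exp(-e^{-x^2}m/2).$$

The vector $\Delta\in\{0,\pm2\}^n$ has $d^2n/4$ nonzero entries, so there are at most $\exp(Cx^2e^{-2x^2}n)$ such pairs. For large $x$, w.h.p. none of them occurs. We include this event in $\mathcal G$, which proves the claim.

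Thus $1-A_x[\tau]\le2e^{x^2/2}k/m\le\epsilon d^2$. The same argument applies to $y$, and (B5) follows.

*Step 4: the visible factor.* We now suppress the states with small $R$. By (B2), there is a visible $s$ such that $|s[\tau]|\le1$ always, and $|s[\tau]|\ge9/10$ whenever $|b[\tau]|\ge\epsilon$.

Apply (B2) twice in succession to each of the vectors $v_\sigma\pm\frac q2s$. We obtain visible vectors $a_\pm$ with $|a_\pm[\tau]|\le1$. Whenever $R\pm\frac q2s[\tau]$ has absolute value at least $q/5$, its sign is within $\epsilon$ of $a_\pm[\tau]$.

Let $a=(a_++a_-)/2$. If $|b[\tau]|\ge\epsilon$, then

$$|a[\tau]|\le\frac\epsilon2\ \text{ for }R\le\frac q4,\qquad a[\tau]\ge-\frac\epsilon2\ \text{ for }R\ge\frac q4,\qquad a[\tau]\ge1-\epsilon\ \text{ for }R\ge q .$$

Define $\xi_\sigma=ab^T/\sqrt{nm}$, so that $\xi_\sigma\cdot z_\tau=a[\tau]\,b[\tau]$. The entries of $a$ and $b$ are bounded, and always $|a[\tau]|\le1$ and $|b[\tau]|\le2$.

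If $R\le q/4$, then $|\xi_\sigma\cdot z_\tau|\le\epsilon$, whether or not $|b[\tau]|\ge\epsilon$. If $R\ge q/4$, part (a) follows from (B4) and (B5), and part (b) follows from (B3). ∎

### 2. From Curvature to Stability

The three rules have the potentials

$$\max_\tau G\cdot z_\tau,\qquad\frac1{\beta\sqrt m}\max_v\sum_j\log\cosh(\beta\theta_j(v)),\qquad\frac1{\beta\sqrt m}\log\sum_{v,h}e^{-E(v,h)} .$$

Each potential $F$ is convex, and is unchanged when a row or column of $G$ changes sign. If $z$ is the matrix $z_\tau$ of the output, then $\nabla F=\mathbf E[z\mid G]$ almost everywhere. For the sample,

$$\nabla^2F=\beta\sqrt m\,\operatorname{Cov}(z\mid G). \tag{B6}$$

Let $\mathcal F$ be the class of smooth convex functions with bounded Hessian and gradient in $\mathcal K$. It contains the third potential and the Gaussian mollifications of the first two. For $F\in\mathcal F$,

$$\mathbf E\operatorname{tr}\nabla^2F(G)=\mathbf E[G\cdot\nabla F(G)]\le\mathbf E\|G\|_{\rm op}\le C\sqrt n. \tag{B7}$$

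**Lemma B.2.** *Let $\xi$ be a square-integrable function of $(G,G^\circ)$. Suppose that $\mathbf E[\xi\cdot\nabla^2F(G)\xi]\le L\sqrt n$ for all $F\in\mathcal F$. For any of the three rules, let $z$ and $z_t$ be conditionally independent outputs at $G$ and $G_t$, where $t\le1$. Then*

$$\mathbf E|\xi\cdot(z-z_t)|\le C\sqrt{(1+nt)L}.$$

*Proof.* Let $G(\vartheta)=G\cos\vartheta+G''\sin\vartheta$ for $0\le\vartheta\le\arccos e^{-t}$. This interval has length at most $C\sqrt t$.

If $F\in\mathcal F$, then the function $G\mapsto\mathbf E_{G''}F(G(\vartheta))/\cos\vartheta$ is also in $\mathcal F$. So $J=\nabla^2F(G(\vartheta))$ satisfies $\mathbf E[\xi\cdot J\xi]\le CL\sqrt n$.

The velocity $\dot G(\vartheta)$ is standard Gaussian and independent of $G(\vartheta)$. Since $J\succeq0$, Cauchy–Schwarz and (B7) give

$$\mathbf E|\xi\cdot J\dot G|\le\big(\mathbf E[\xi\cdot J\xi]\;\mathbf E\operatorname{tr}J\big)^{1/2}\le C\sqrt{nL}.$$

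Integrating in $\vartheta$ yields $\mathbf E|\xi\cdot(\nabla F(G)-\nabla F(G_t))|\le C\sqrt{ntL}$. For the first two rules, remove the mollification. For the sample, (B6) bounds the mean conditional variances of $\xi\cdot z$ and $\xi\cdot z_t$ by $CL$. ∎

### 3. The Overlap Survives Noise

Let $R_t$ be the overlap between $v^*$, computed at $G$, and the visible part of the thermal output at $G_t$. Theorem 1 asserts that $R_0\to0$.

**Proposition B.3.** *For every $K>0$ and $q\in(0,1)$,*

$$\Pr(|R_0|\ge q)\le\Pr(|R_{K/n}|>q/4)+o(1).$$

*Proof.* Write $G=\sqrt{1-t_0}\,G^\circ+\sqrt{t_0}\,\Gamma$, where

$$\Gamma=\sqrt{t_0}\,G-\sqrt{1-t_0}\,G'$$

is standard Gaussian and independent of $G^\circ$. Let $\sigma$ be the ground state of $G$ with first spin $+1$, and let $\xi=\xi_\sigma$. Since $G'$ is independent of $\sigma$,

$$\mathbf E|z_\sigma\cdot\Gamma|\le C\sqrt{t_0n}. \tag{B8}$$

With $\chi_0(u)=\min(1,(2-u)_+)$, define

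$$\chi=\mathbf 1_{\mathcal G}(G^\circ)\;\chi_0\big(n^{-1/4}\|G-G^\circ\|_{\rm op}\big)\;\chi_0\big(\max_j|\theta_j^G(v_\sigma)-\theta_j^{G^\circ}(v_\sigma)|\big).$$

W.h.p. the last maximum is $O(t_0\sqrt n+\sqrt{t_0\log n})$, so $\chi=1$ w.h.p.

Fix $G^\circ$. The values of $\Gamma$ with a given $\sigma$ form a polyhedron, on which $\xi$ is constant and $\chi$ is $2$-Lipschitz. On each facet there is a second ground state $\tau$, and the outward normal is a positive multiple of $z_\tau-z_\sigma$.

Put $e_\pm=2\epsilon z_\sigma\pm\xi$. Wherever $\chi>0$, (B1) gives $\xi\cdot z_\sigma=0$ and

$$e_\pm\cdot(z_\tau-z_\sigma)\le-2\epsilon(1-|R|)+|\xi\cdot z_\tau|\le0 .$$

So neither direction points out of the polyhedron. Apply the divergence theorem on each polyhedron, sum, and average over $G^\circ$. For $f\ge0$, bounded and Lipschitz on each polyhedron, we obtain

$$\mathbf E[\partial_{e_\pm}(\chi f)]\le\mathbf E[\chi f\;e_\pm\cdot\Gamma], \tag{B9}$$

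where the derivative is in $\Gamma$.

Taking $f=\min(1,(e_\pm\cdot\Gamma)_-)$ gives $\mathbf E[\chi(e_\pm\cdot\Gamma)_-]=O(1)$. Here $O(1)$ may depend on the bound for $|\xi|$, while $C$ does not. Since $e_++e_-=4\epsilon z_\sigma$, (B8) yields

$$\sum_\pm\mathbf E[\chi(e_\pm\cdot\Gamma)_+]\le C\epsilon\sqrt{t_0n}+O(1).$$

Now let $F\in\mathcal F$. Use (B9) with $f=2\pm\xi\cdot\nabla F(G)\in[0,4]$, and add the two inequalities:

$$2\sqrt{t_0}\;\mathbf E[\chi\,\xi\cdot\nabla^2F(G)\xi]\le C\epsilon\sqrt{t_0n}+O(1).$$

This bound is uniform in $F$, and $t_0n\to\infty$. Lemma B.2 therefore applies to $\chi\xi$ with $L=C\epsilon+o(1)$.

If $|R_0|\ge q$ and $|R_{K/n}|\le q/4$, then Proposition B.1(b) gives $\xi\cdot(z-z_{K/n})\ge\kappa-2\epsilon\ge\kappa/2$, outside an event of vanishing probability. By Markov's inequality, this has probability at most $C\sqrt{(1+K)\epsilon}/\kappa+o(1)$. Finally, let $\epsilon/\kappa^2\to0$. ∎

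## Appendix C: Showing Orthogonality

### 1. Slow Variables

Let $P_tf(G)=\mathbf E[f(G_t)\mid G]$. This operator multiplies the Hermite component of degree $k$ by $e^{-kt}$. Write $f^{>D}$ for the part of $f$ of degree above $D$.

**Definition C.1.** An $L^2$-bounded sequence of vector-valued functions $f(G)$ is *slow* if $\|f^{>D}\|_{L^2}\to0$ for some $D=o(n)$. Equivalently, $\mathbf E|f(G)-f(G_{1/n})|^2\to0$.

By the second form, Lipschitz functions of slow variables are slow, and so are products of bounded slow variables.

Let $g_j$ be column $j$ of $G$, and let $G^{(j)}$ be $G$ with that column resampled. Write $\operatorname{Av}_j$ for the average over $j$. A Hermite monomial of degree at most $D$ involves at most $D$ columns. Hence a slow $f$ satisfies

$$\operatorname{Av}_j\mathbf E|f(G)-f(G^{(j)})|^2\to0, \tag{C1}$$

and the same holds for rows.

For each rule, define

$$Z=\mathbf E[z\mid G],\qquad V=\mathbf E[vv^T/n\mid G],\qquad Y=\mathbf E[hh^T/m\mid G].$$

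A subscript $1$ refers to the ground state, and $2$ to the thermal rule.

For each of these six functions, consider the measure that gives the point $k/n$ the squared norm of the component of degree $k$. It suffices to prove Theorem 1 along subsequences on which these measures converge weakly on $[0,\infty]$.

Choose $n^{1/2}\le D_n=o(n)$ so that the masses of $[0,D_n/n]$ converge to the limiting atoms at zero. Put $t_n=(nD_n)^{-1/2}\le t_0$ and $\bar f=P_{t_n}f$. Then $t_nD_n\to0$ and $t_nn\to\infty$, so $\bar f$ is within $o(1)$ in $L^2$ of the part of $f$ of degree at most $D_n$. Consequently $\bar f$ is slow, and

$$\mathbf E[\xi\cdot(f-\bar f)]\to0\quad\text{for every slow }\xi, \tag{C2}$$

$$\lim_{K\to\infty}\limsup_n\|P_{K/n}f-\bar f\|_{L^2}=0. \tag{C3}$$

### 2. The Slow Part Has Rank One

**Lemma C.1.** *For each rule, the Frobenius distance from $\bar Z$ to the matrices of rank at most one tends to zero in probability.*

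*Proof.* Let $\xi(G)$ be a polynomial of degree at most $D$, and let $\delta\xi=G\cdot\xi-\operatorname{div}\xi$. The Hermite expansion gives $\mathbf E|\nabla\xi|^2\le D\,\mathbf E|\xi|^2$ and $\mathbf E(\delta\xi)^2\le(D+1)\mathbf E|\xi|^2$. For $F\in\mathcal F$, integration by parts then gives

$$\mathbf E[\xi\cdot\nabla^2F\xi]=\mathbf E\big[\nabla F\cdot(\xi\,\delta\xi-\partial_\xi\xi)\big]\le2\sqrt{D+1}\;\mathbf E|\xi|^2.$$

By Lemma B.2, every square-integrable $\xi(G)$ therefore satisfies

$$\mathbf E|\xi\cdot(z-z_{K/n})|\le C\sqrt{1+K}\,\Big(\frac{D+1}n\Big)^{1/4}\|\xi\|_{L^2}+2\|\xi^{>D}\|_{L^2}. \tag{C4}$$

Fix $s>0$. Apply the function $u\mapsto\min(1,u/s)$ to the eigenvalues of $\bar V$ and $\bar Y$, and call the resulting matrices $Q$ and $Q'$. This operation is Lipschitz in the Frobenius norm. So $Q$ and $Q'$ are slow, with $|Q|,|Q'|\le1/s$, and $Q\otimes Q'$ is slow too.

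Use (C4) with $\xi=Q\Gamma Q'$, and average over an independent standard Gaussian matrix $\Gamma$. The left side becomes $\sqrt{2/\pi}\;\mathbf E|Q(z-z_{K/n})Q'|$. The right side tends to zero for a suitable $D=o(n)$, because

$$\mathbf E_\Gamma\|\xi\|_{L^2}^2\le s^{-4},\qquad\mathbf E_\Gamma\|\xi^{>D}\|_{L^2}^2=\|(Q\otimes Q')^{>D}\|_{L^2}^2 .$$

Jensen's inequality and (C3) now give $\mathbf E|Q(z-\bar Z)Q'|\to0$. The matrix $QzQ'$ has rank at most one.

It remains to remove $Q$ and $Q'$. Jensen's inequality gives $\bar Z\bar Z^T\preceq\bar V$, so $\|(I-Q)\bar Z\|_{\rm op}\le\sqrt s$. Since $\bar Z$ has nuclear norm at most $1$, we get $|(I-Q)\bar Z|\le s^{1/4}$. The same holds on the hidden side. Thus $|\bar Z-Q\bar ZQ'|\le2s^{1/4}$, and we let $s\to0$. ∎

### 3. The Two Slow Parts Are Orthogonal

**Lemma C.2.** $\mathbf E|\bar Z_1^T\bar Z_2|^2\to0$.

*Proof.* Let $\mu_k$ be the largest singular value of $\bar Z_k$, with Euclidean unit singular vectors $\hat v_k,\hat h_k$. By Lemma C.1, $\bar Z_k=\mu_k\hat v_k\hat h_k^T+o(1)$ in probability. Put

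$$c_v=\hat v_1\cdot\hat v_2,\qquad c_h=\hat h_1\cdot\hat h_2 .$$

Fix $\mu>0$, and define the slow weight $\phi=\prod_{k=1,2}\min(1,(\mu_k/\mu-1)_+)$. It suffices to prove that $\phi c_v\to0$ in probability, since then $\limsup\mathbf E|\bar Z_1^T\bar Z_2|^2\le4\mu^2$.

*Step 1: one hidden unit.* Choose $j$ uniformly at random, and let primes denote quantities computed at $G^{(j)}$. Let $\zeta_k$ be column $j$ of $\sqrt m\,\bar Z_k$. On $\{\phi'>0\}$, set

$$X_k=\hat v_k'\cdot\zeta_k/\mu_k' .$$

Since $|\zeta_k|\le1$, we have $|X_k|\le1/\mu$.

By (C1) and Lemma C.1, on this event the primed and unprimed singular values and vectors agree up to $o(1)$ in probability, and up to a common sign of $\hat v_k$ and $\hat h_k$. Also $\hat v_k\cdot\zeta_k=\mu_k\sqrt m\,\hat h_{k,j}$. Hence

$$\mathbf E[\phi c_h^2]=\mathbf E[\phi'c_h'X_1X_2]+o(1),\qquad\mathbf E[\phi\psi]=\mathbf E[\phi'\psi'X_k^2]+o(1), \tag{C5}$$

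for any continuous function $\psi$ of $(|c_v|,|c_h|)$.

Condition on $j$ and $G^{(j)}$, and write $\mathbf E_j$ for the average over $g_j$. Since $P_t\nabla F=e^t\nabla P_tF$, we have $\zeta_k=\nabla\Psi_k(g_j)$ for an even convex function $\Psi_k$.

Choose coordinates with first axis $\hat v_k'$, and let $\nabla^\perp$ be the gradient in the other coordinates. By Lemma C.1 and (C1), $\mathbf E[\phi'|\nabla^\perp\Psi_k|^2]\to0$.

The function $\partial_1\Psi_k$ is bounded by $1$ and monotone in the first coordinate. Noise of variance $1/D$ in that coordinate crosses any given threshold with probability at most $CD^{-1/2}$. So the Hermite mass of $\partial_1\Psi_k$ with degree above $D$ in that coordinate is at most $CD^{-1/2}$. The remaining mass that involves any other coordinate is at most $(D+1)\mathbf E_j|\nabla^\perp\Psi_k|^2$.

Letting $n\to\infty$ and then $D\to\infty$, we may replace $X_k$ in (C5) by

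$$\tilde X_k=\mathbf E_j[X_k\mid g_j\cdot\hat v_k'].$$

This is an odd function of one standard Gaussian variable, and it is bounded by $1/\mu$.

*Step 2: contraction.* The two Gaussian variables $g_j\cdot\hat v_k'$ have correlation $c_v'$. Let $N_k$ be the Hermite mass of $\tilde X_k$ in degrees at least $3$. Mehler's formula gives

$$|\mathbf E_j\tilde X_1\tilde X_2|\le\frac{|c_v'|}2\sum_{k=1,2}\Big(\mathbf E_j\tilde X_k^2-(1-c_v'^2)N_k\Big).$$

A bounded function cannot be close to a linear function of large slope. Indeed, if $\mathbf E_j\tilde X_k^2\ge\frac12$ and $N_k\le\frac14$, the linear coefficient is at least $\frac12$ in absolute value. Then $N_k\ge\mathbf E(|g|/2-1/\mu)_+^2>0$, with $g$ standard normal. Since $\mathbf E_j\tilde X_k^2\le\mu^{-2}$, there is $\nu=\nu(\mu)>0$ such that always

$$N_k\ge\nu\,\big(\mathbf E_j\tilde X_k^2-\tfrac12\big).$$

Inserting these bounds in (C5),

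$$\mathbf E[\phi c_h^2]\le\mathbf E\Big[\phi\,|c_vc_h|\Big(1-\frac\nu2(1-c_v^2)\Big)\Big]+o(1).$$

The same argument for rows gives $\mathbf E[\phi c_v^2]\le\mathbf E[\phi|c_vc_h|]+o(1)$. Adding the two,

$$\mathbf E\Big[\phi\Big((|c_v|-|c_h|)^2+\frac\nu2|c_vc_h|(1-c_v^2)\Big)\Big]\to0 . \tag{C6}$$

Under the weight $\phi$, the pair $(|c_v|,|c_h|)$ thus concentrates at $(0,0)$ and $(1,1)$.

*Step 3: excluding $(1,1)$.* Let $\sigma$ be the ground state of $G$, take $\xi_\sigma$ from Proposition B.1, and put $u=\phi\,\bar Z_1\cdot\bar Z_2$. Part (a) of that proposition gives $\mathbf E|\xi_\sigma\cdot\bar Z_1|\le\epsilon+o(1)$.

Near $(0,0)$ the weight $u$ is small. Near $(1,1)$ the matrix $\bar Z_2$ is close to $\pm(\mu_2/\mu_1)\bar Z_1$. Since $|\xi_\sigma|$ is bounded,

$$\mathbf E\big[|u|\,|\xi_\sigma\cdot\bar Z_2|\big]\le\epsilon/\mu+o(1).$$

On the other hand, $|z_\sigma\cdot\bar Z_2|\le q+\Pr(|R_{t_n}|\ge q\mid G)$. Use (C2) with the slow matrix $u\bar Z_2$, and then Proposition B.1(b):

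$$\mathbf E[\phi(\bar Z_1\cdot\bar Z_2)^2]=\mathbf E[u\,z_\sigma\cdot\bar Z_2]+o(1)\le q+\frac{\mathbf E[\,|u|\;\xi_\sigma\cdot\bar Z_2]+\epsilon}\kappa+o(1)\le q+\frac\epsilon\kappa\Big(1+\frac1\mu\Big)+o(1).$$

Both $q$ and $\epsilon/\kappa$ can be made arbitrarily small. Hence $\phi c_vc_h\to0$, and (C6) gives $\phi c_v\to0$. ∎

### 4. Returning to the Visible Layer

**Lemma C.3.** *Let $B\succeq0$ be a slow $n\times n$ matrix of trace at most $1$. For any rule, $\mathbf E[B\cdot\bar Z\bar Z^T]\to0$ implies $\mathbf E[B\cdot\bar V]\to0$.*

*Proof.* Let $B_j$ be the average of $B$ over $g_j$. By (C1), $\operatorname{Av}_j\mathbf E|B-B_j|^2\to0$. Let $\zeta_j$ and $\bar\zeta_j$ be the columns of $\sqrt m\,Z$ and $\sqrt m\,\bar Z$.

The matrix $\Xi$ with columns $B_jg_j/\sqrt m$ is slow, because $\|\Xi^{>D+1}\|_{L^2}\le\|B^{>D}\|_{L^2}$. By (C2) and Cauchy–Schwarz,

$$T:=\operatorname{Av}_j\mathbf E[g_j^TB_j\zeta_j]=\mathbf E[\Xi\cdot\bar Z]+o(1)\le\big(\operatorname{Av}_j\mathbf E[\bar\zeta_j^TB_j\bar\zeta_j]\big)^{1/2}+o(1)=o(1).$$

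Suppose first that the potential is smooth, and let $J_j=\nabla_{g_j}\zeta_j\succeq0$. Integration by parts gives $T=\operatorname{Av}_j\mathbf E\operatorname{tr}(B_jJ_j)$, and (B7) gives $\operatorname{Av}_j\mathbf E\operatorname{tr}J_j\le C$.

Since $\zeta_j$ is odd in $g_j$, the Gaussian $L^1$ Poincaré inequality shows that, for any $u$ independent of $g_j$,

$$\mathbf E|u\cdot\zeta_j|\le C\,\mathbf E|J_ju|\le C\big(\mathbf E[u^TJ_ju]\;\mathbf E\operatorname{tr}J_j\big)^{1/2}.$$

Take $u=B_j^{1/2}g$, with $g$ an independent standard Gaussian vector, and average over $j$. This gives

$$\operatorname{Av}_j\mathbf E|B_j^{1/2}\zeta_j|\le C\sqrt T .$$

By mollification, the same bound holds for the two nonsmooth potentials.

For those two rules, $\zeta_j=vh_j/\sqrt n$. For the sample, (B6) shows that the total conditional variance of $B_j^{1/2}vh_j/\sqrt n$ is $\operatorname{tr}(B_jJ_j)/\beta$, whose average is $T/\beta$. In all cases, therefore,

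$$\operatorname{Av}_j\mathbf E[h_j^2\,v^TB_jv/n]\to0 .$$

Replace $B_j$ by $B$, and recall that $\|h\|\ge c_0$ w.h.p. It follows that $\mathbf E[B\cdot V]\to0$, and (C2) finishes the proof. ∎

### 5. Proof of Theorem 1

Lemma C.2 says that $\mathbf E[\bar Z_1\bar Z_1^T\cdot\bar Z_2\bar Z_2^T]\to0$. Apply Lemma C.3 to the thermal rule with $B=\bar Z_1\bar Z_1^T$. Then apply it to the ground state with $B=\bar V_2$. We obtain $\mathbf E[\bar V_1\cdot\bar V_2]\to0$.

Since $\mathbf ER_{K/n}^2=\mathbf E[V_1\cdot P_{K/n}V_2]$, (C2) and (C3) give

$$\lim_{K\to\infty}\limsup_n\mathbf ER_{K/n}^2=0 .$$

By Proposition B.3, for every $q\in(0,1)$ and every $K$,

$$\limsup_n\Pr(|R_0|\ge q)\le\frac{16}{q^2}\limsup_n\mathbf ER_{K/n}^2 .$$

Letting $K\to\infty$ shows that $R_0\to0$ in probability. The two thermal rules give the two statements of the theorem. ∎
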